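# Limits of Fixed-Foot Stability Analysis for Momentum-based Controllers of Humanoid Robots

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balancing controllers for humanoids are usually proved stable with the feet fixed, and friction-cone constraints are trusted to keep the feet in place. We examine this step for a robot in a nonsingular posture on a rigid, level floor, with contact at the vertices of polygonal soles, Coulomb friction, and dissipative impacts. First, for every friction coefficient, we construct a biped on which the torque-minimizing controller of Nava, Romano, Nori and Pucci is Lyapunov unstable for all gains, although its contact wrenches lie strictly inside the friction cones. Secondly, we prove that fixed-foot stability of a continuous feedback does imply stability on the floor when the equilibrium wrenches have no tangential part. This extends their one-foot theorem to a foot that can lift and slip, and three linear constraints repair the two-foot controller. The condition is sharp: for revolute joints and nonsingular legs, every nonzero tangential load is unstable for some mass distribution.

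## I. INTRODUCTION

A humanoid robot is not attached to the floor. An arbitrarily small perturbation can lift the edge of a sole or make it slip, and a balancing controller has to survive such events.

Momentum-based control is a standard approach to balancing [1], [2]. Nava, Romano, Nori and Pucci [3] observed that it can have unstable zero dynamics. They proved that a modified controller is locally asymptotically stable when one foot is fixed. On two feet, they chose the contact wrenches by minimizing the joint torques within the friction cones, and left the analysis open. Pucci, Nava and Nori [4] then linearized the closed loop with several fixed feet, and showed that the motion does not depend on how the wrench redundancy is used. Within that model, minimizing the torques has no effect on stability.

Work in contact mechanics suggests caution. A frictional equilibrium may also admit a moving solution [5], a phenomenon related to Painlevé's paradox [6]. Or and Rimon [7] showed that this makes a planar body on two contacts unstable, and growing sequences of impacts are a second cause of instability [8], [9]. The positive results are of three kinds. Analytic and semi-analytic conditions cover a planar rigid body on two contacts [8], [9]. Leine and van de Wouw [10] treat systems whose mechanical energy is a Lyapunov function, which a momentum-based controller does not provide. Posa, Tobenkin and Tedrake [11] compute certificates numerically for individual planar systems. We know of no result that transfers a fixed-foot stability proof to a general spatial robot standing on a floor.

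This paper determines how far the theorem of [3] extends in that direction. On one foot and a level floor, it extends to every robot in a nonsingular posture whose center of mass is above the interior of the sole. For the torque-minimizing controller on two feet it does not, and no friction margin helps. The deciding quantity is the tangential part of the equilibrium wrenches. For revolute joints and nonsingular legs, stability holds for all mass distributions that satisfy the rank assumption of [3] if and only if this part vanishes. All results are local.

Section II sets out the model and the controller. Section III constructs the unstable examples. Section IV gives the stability theorem and the modified controller, and Section V concludes. The longer proofs are collected in the Appendix.

## II. BACKGROUND

### A. Notation

- $e_1,e_2,e_3$ are canonical vectors, and $e_3$ points upward. The floor is the plane of height zero.
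- $m$ is the mass of the robot and $g$ the gravitational acceleration.
- For a function $u$ of bounded variation, $u^\pm$ are its one-sided limits, $\bar u=(u^++u^-)/2$, and $\Delta u=u^+-u^-$.
- $c$ and $C$ are positive constants, independent of the motion, that may change from line to line.

### B. Modelling

The robot is a free-floating tree with $n$ joints. It has configuration $q$, joint positions $q_j$, velocity $\nu\in\mathbb R^{n+6}$, and a positive definite mass matrix $M(q)$. The velocities of its $k\ge1$ feet are stacked in $v=J(q)\nu\in\mathbb R^{6k}$. Each foot frame has its origin on the sole and the orientation of the inertial frame.

Each sole is a convex polygon with nonempty interior, and contact forces act at its vertices. Vertex $i$ has height $z_i(q)$ and velocity $u_i=X_i(q)v$. To include impacts, we describe its contact force by a vector measure $dr_i$, following Moreau [12]:

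$$M\,d\nu+h(q,\nu)\,dt=B\tau\,dt+J^\top\sum_iX_i^\top dr_i. \tag{1}$$

Here $h$ collects the Coriolis and gravity terms, and $B$ selects the joints.

Fix $\mu,\eta>0$. A *motion* is a solution of (1), with $\nu$ right-continuous and locally of bounded variation, such that:

- **(C1)** $z_i\ge0$, and $dr_i$ is concentrated on the times when $z_i=0$;
- **(C2)** $dr_i$ takes values in the friction cone $\mathcal K=\{r:|r|\le\sqrt{1+\mu^2}\,e_3^\top r\}$;
- **(C3)** $\sum_i\bar u_i^\top dr_i\le-\eta\sum_i(|u_i^+|+|u_i^-|)\,|dr_i|$.

Condition (C3) says that slips and impacts dissipate energy. Motions need not be unique, and impacts may accumulate. Our stability statements concern every motion for as long as it is defined. We do not address the existence of solutions with friction.

**Remark 1.** Coulomb friction with Moreau's impact law satisfies (C3) on compact sets of configurations. In that law, with restitution $\beta\in[0,1)$, the velocity $u_i^\beta=(u_i^++\beta u_i^-)/(1+\beta)$ obeys
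$$(u_i^\beta)^\top dr_i=-\mu|u_i^\beta|\,e_3^\top dr_i.$$
Away from jumps, this gives (C3). At a jump,
$$\sum_i\bar u_i^\top\Delta r_i=-\mu\sum_i|u_i^\beta|\,e_3^\top\Delta r_i-\frac{1-\beta}{2(1+\beta)}\,\Delta\nu^\top M\Delta\nu .$$
Moreover $|u_i^\pm|\le|u_i^\beta|+C|\Delta\nu|$, and the balance of vertical momentum gives $\sum_i|\Delta r_i|\le C|\Delta\nu|$. Hence (C3) holds for some $\eta>0$. Inelastic impacts are the case $\beta=0$.

### C. Stances and Stability

Let $q^d$ be a configuration with all soles flat on the floor, and write $x=(q-q^d,\nu)$ in a local chart. A vector of wrenches $f\in\mathbb R^{6k}$ is *strictly feasible* if $f=\sum_iX_i(q^d)^\top r_i$ with every $r_i$ in the interior of $\mathcal K$. A *load* is a strictly feasible $f^d$ that balances the robot, so that

$$h(q^d,0)=B\tau^d+J(q^d)^\top f^d \tag{2}$$

for some $\tau^d$. We call $(q^d,f^d)$ a *stance*.

The *tangential part* of a foot wrench consists of its two horizontal forces and its moment about the vertical. A load is *normal* if the tangential part vanishes on every foot.

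A feedback $\tau(x)$ *holds* the stance if it is continuous near $x=0$ and $\tau(0)=\tau^d$. It is *stable on the floor* if, for every $\sigma>0$, all closed-loop motions that start close enough to $x=0$ satisfy $|x(t)|\le\sigma$.

A motion is *planted* if $v\equiv0$ and all $z_i\equiv0$. The feedback is *stable with planted feet* if the same property holds for planted motions. This is fixed-foot stability, with small changes of foot placement allowed.

### D. The Momentum-based Controller

As in [3], choose the base velocity $\mathrm v_B$ so that $M=\operatorname{diag}(M_b,M_j)$ and the centroidal momentum is $H=M_b\mathrm v_B$. Partition $J=[J_b\ \ J_j]$ and $h=(h_b,h_j)$. Let $\Lambda=J_jM_j^{-1}$, let $N$ be the orthogonal projector onto $\ker\Lambda$, and let $W=JM^{-1}J^\top$.

**Assumption 1.** The matrix $\Lambda$ has full row rank at $q^d$.

Equivalently, the map $\nu\mapsto(J\nu,H)$ is onto. In particular, $W$ is invertible. The controller of [3] is

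$$\begin{aligned}
J_b^\top f&=mge_3-K_pH-K_iI(q_j), &&\text{(3a)}\\
\tau&=\Lambda^\dagger\big(JM^{-1}(h-J^\top f)-\dot J\nu\big)+N\tau_0, &&\text{(3b)}\\
\tau_0&=h_j-J_j^\top f-\bar K_pNM_j(q_j-q_j^d)-\bar K_dNM_j\dot q_j, &&\text{(3c)}
\end{aligned}$$

with symmetric positive definite gains. The function $I$ is the modified momentum integral of [3], whose angular rows use the momentum matrix frozen at $q_j^d$. We use only three of its properties: it is smooth, $I(q_j^d)=0$, and $\dot I=H$ when $q=q^d$ and $J\nu=0$.

On one foot, (3a) determines $f$. On two feet, the choice in [3], [4] is

$$f=\operatorname{argmin}\{\,|\tau(f)|^2:\ f\in\mathcal F,\ f\text{ satisfies (3a)}\,\}, \tag{4}$$

where we take $\mathcal F$ to be a closed polyhedron of strictly feasible wrenches. Whenever such a program is used, we assume that an interior point of $\mathcal F$ satisfies its equality constraints at $x=0$. The cost is strictly convex, because $\Lambda\tau+Wf$ does not depend on $f$. The minimizer is therefore unique and continuous near $x=0$.

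The next lemma is the fixed-foot result of [3], stated for several feet. Its independence of $f$ is due to [4].

**Lemma 1.** *Let Assumption 1 hold, and apply (3) with any choice of $f$. Then $\tau(0)$ and $f(0)$ satisfy (2). Every planted motion with $|x(0)|$ small obeys*
$$|x(t)-x^*|\le Ce^{-ct}|x(0)|,$$
*where the rest state $x^*$ is a smooth function of the poses of the feet and vanishes at their nominal poses. If $k=1$, the joint position at $x^*$ is $q_j^d$.*

Appendix A contains a short proof.

## III. UNSTABLE STANCES INSIDE THE FRICTION CONES

### A. A Criterion for Instability

Suppose that the floor is removed while the torque $\tau^d$ is kept. By (1) and (2), vertex $i$ then has the vertical acceleration

$$a_i=-e_3^\top X_iWf^d, \tag{5}$$

evaluated at $q^d$. The following lemma is a simple case of the mechanism identified in [7].

**Lemma 2.** *If $a_i>0$ for every vertex, then no feedback that holds the stance is stable on the floor.*

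*Proof.* By continuity there is $\sigma>0$ such that all $\ddot z_i\ge c$ whenever the robot is airborne and $|x|\le\sigma$. Raise the robot by an arbitrarily small height $z_0>0$ and release it at rest. While $|x|\le\sigma$, we have $z_i(t)\ge z_0+ct^2/2$. Hence the robot stays airborne and leaves this ball, whose radius does not depend on $z_0$. ∎

This motion never touches the floor, so the conclusion does not depend on the friction or impact law.

### B. Instability of the Torque-Minimizing Controller

Consider a biped with the usual six joints per leg, in a wide squat with horizontal thighs. The legs are mirror images of each other and lie in the plane spanned by $e_1,e_3$. In that plane, one leg has its hip, knee and ankle at

$$(\ell_1,\ \ell_0+\ell),\qquad(\ell_1+s_1\ell,\ \ell_0+\ell),\qquad(\ell_1+(s_1+s_2)\ell,\ \ell_0),$$

where all parameters are positive. The hip axes are $e_3,e_1,e_2$, the knee axis is $e_2$, and the ankle axes are $e_2,e_1$.

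The torso has mass $2m_1$, centered on the vertical axis of symmetry, and spherical inertia $\iota>0$. Each knee carries a point mass $m_2$. Each foot has mass $m_3$, centered at the ankle, and a positive spherical inertia. There are no other masses. Put

$$\bar m=m_1+m_2+m_3,\qquad F=g\big(s_2(m_1+m_2)+\tfrac12s_1m_1\big).$$

Each sole contains in its interior the point of the floor that lies $\ell_0F/(\bar mg)$ outward of the ankle.

**Theorem 1.** *For all but at most three values of $\iota$, this robot satisfies Assumption 1. Among the wrenches that balance it, the torque is minimized by a force through each ankle, with vertical component $\bar mg$ and inward component $F$. These wrenches are strictly feasible if $F<\mu\bar mg$, and they give*

$$a_i=g\,\frac{\tfrac12s_1s_2m_1m_2-m_3(\bar m+s_2^2m_2)}{m_3\big(m_3+(1+s_2^2)m_2\big)}\qquad\text{for every vertex.} \tag{6}$$

*Consequently, for every $\mu>0$ the parameters can be chosen so that the following holds. For all gains, and every $\mathcal F$ with these wrenches in its interior, the controller (3)–(4) is stable with planted feet and unstable on the floor.*

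The proof is given in Appendix B. As an example, take $\ell=0.4$ m, $s_1=1$, $s_2=1/2$, and $(m_1,m_2,m_3)=(16,4,0.5)$ kg. This 41 kg robot stands strictly inside its friction cones if $\mu>36/41$. Released from an arbitrarily small height, it accelerates both feet *upward* at about $21g/11$. The knees are extending and the shanks lean outward, so the light feet swing out and up while the center of mass falls.

All the inequalities involved are strict. The instability therefore persists under small changes of the parameters, including changes that give every link a positive mass. Since $F/(\bar mg)$ can be arbitrarily small, shrinking the friction cones in (4) does not exclude it.

### C. Every Tangential Load Can Be Unstable

The phenomenon is not specific to this posture or to torque minimization. Let $J_{\rm leg}$ map $\dot q_j$ to $v$ when the base link is at rest. We say that the legs are *nonsingular* if $J_{\rm leg}(q^d)$ has full row rank.

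**Theorem 2.** *Consider a robot with revolute joints, links of positive mass and nonsingular legs, which satisfies Assumption 1. Let $f^d$ be a load that is not normal. Then the mass can be redistributed, keeping the kinematics, the total mass and the center of mass at $q^d$, so that Assumption 1 still holds and no feedback that holds $(q^d,f^d)$ is stable on the floor.*

*If, in addition, $f^d$ minimizes $|J_{\rm leg}^\top f|$ among the loads in $\mathcal F$, the distribution can be chosen so that the controller (3)–(4) is also unstable on the floor.*

Appendix C gives the construction. It uses light and very elongated links, and is not meant as a realistic design. It shows that no nonzero tangential load can be certified from the kinematics, the total mass, the center of mass and the friction coefficient alone.

## IV. CONTROL DESIGN

We now show that normal loads exclude every instability caused by the contacts. A normal load can be written as
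$$f^0=\sum_i\lambda_iX_i(q^d)^\top e_3,\qquad\lambda_i>0.$$
Let $\tau^0$ be its torque in (2), and define

$$A=W(q^d)^{-1},\qquad U=\sum_i\lambda_iz_i,\qquad E=\tfrac12v^\top Av+U.$$

The function $E$ measures the energy of the feet alone. It vanishes exactly when they are flat on the floor and at rest.

**Lemma 3.** *Let $f^0$ be a normal load, and let $J(q^d)$ have full row rank. There are $\delta,C_1>0$ with the following property. Consider any motion on $[0,T]$ with $|x|\le\delta$ and $|\tau-\tau^0|\le\delta$ almost everywhere, and put $t_*=C_1\sqrt{E(0)}$. Then*

1. *$E(t)=0$ for $t\ge t_*$;*
2. *$\int_0^T|v|\,dt\le CE(0)$;*
3. *$|x(t)-x(0)|\le C\sqrt{E(0)}$ for $t\le t_*$.*

The proof, in Appendix D, does not enumerate contact modes. The lemma allows any torque signal near $\tau^0$, so no passivity is required of the controller.

**Theorem 3.** *Let $f^0$ be a normal load, and let $J(q^d)$ have full row rank. There is $\delta_0>0$ such that the following holds for every load $f^d$ with $|f^d-f^0|\le\delta_0$. A feedback that holds $(q^d,f^d)$ is stable on the floor if and only if it is stable with planted feet. In that case, every motion with $|x(0)|$ small is planted after a time $C\sqrt{|x(0)|}$, and the feet move by at most $C|x(0)|$.*

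*Proof.* Necessity is immediate. For sufficiency, choose $\delta_0$ so that $|\tau^d-\tau^0|\le\delta/2$. Take any $\sigma\le\delta$ small enough that $|\tau(x)-\tau^0|\le\delta$ for $|x|\le\sigma$.

Suppose that a motion leaves this ball, and let $T=\inf\{t:|x(t)|>\sigma\}$. Lemma 3 applies on $[0,T]$, and $E(0)\le C|x(0)|$. Up to time $\min(t_*,T)$ it gives $|x|\le C\sqrt{|x(0)|}$. From $t_*$ to $T$ the motion is planted. If $|x(0)|$ is small enough, stability with planted feet thus gives $|x(T)|<\sigma$. By right-continuity, this contradicts the definition of $T$.

The motion therefore stays in the ball, and Lemma 3 gives the remaining claims. ∎

Theorem 3 suggests adding the following constraint to the program (4):

$$\text{the tangential parts of the }k\text{ foot wrenches are equal.} \tag{7}$$

This is void on one foot and consists of three linear equations on two feet. The remaining redundancy still serves to minimize the torques. Tangential forces are already penalized in practice to reduce slipping [13]. Here they are removed at equilibrium to obtain stability, which can fail however large $\mu$ is.

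**Corollary 1.** *Let Assumption 1 hold, and let $\mathcal F$ contain a normal load in its interior. For all gains and all $\mu,\eta>0$, the controller (3), (4), (7) is stable on the floor. Every motion on $[0,\infty)$ with $|x(0)|$ small converges exponentially to a rest state $x^*$ with $|x^*|\le C|x(0)|$. On one foot, $q_j\to q_j^d$.*

*Proof.* Wrenches that satisfy (7) can produce any net wrench. Hence (3a) and (7) are independent, and the minimizer is continuous near $x=0$.

At $x=0$ the horizontal forces are equal and sum to zero, so they vanish. The same then holds for the moments about the vertical. Thus the load is normal, and Lemma 1 and Theorem 3 apply. ∎

A normal load exists whenever the center of mass lies above the interior of the support polygon, because its projection is then a convex combination of all the vertices with positive weights.

**Remark 2.** These results are sharp in two respects.

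- For a robot as in Theorem 2, consider the controller (3) with a continuous choice of $f$ and $f(0)=f^d$. By Lemma 1 and Theorems 2 and 3, it is stable on the floor for all redistributions of mass that preserve the total mass, the center of mass and Assumption 1 *if and only if* $f^d$ is normal. In particular, $\delta_0$ cannot be uniform in the mass distribution.
- The square root in the settling time cannot be improved. Airborne accelerations are bounded near $x=0$, so a robot released from height $z_0$ needs a time at least $c\sqrt{z_0}$ to land.

## V. CONCLUSIONS AND FUTURE WORK

On a rigid, level floor, the one-foot theorem of [3] survives when the foot can lift, slip and bounce. Its natural extension to two feet is false, because the internal wrench that has no effect on fixed feet can make free feet unstable. Removing the tangential load restores stability in nonsingular postures, generally at the price of larger torques. For revolute joints and nonsingular legs, no weaker condition on the load works for all mass distributions.

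The examples show that the robot leaves a fixed neighborhood of its stance. They do not show that it falls. The tolerance $\delta_0$ comes from a compactness argument, and an explicit bound in terms of the inertia would tell how much torque a given robot can safely save. Compliant soles and controllers that switch on contact detection are outside our model.

## APPENDIX

### A. Proof of Lemma 1

*1) Closed-loop equations.* By (3b), the acceleration $\dot\nu=M^{-1}(B\tau+J^\top f-h)$ satisfies $J\dot\nu+\dot J\nu=0$. Since $W$ is invertible, the contact wrench along a planted motion equals $f$. Using $N\Lambda^\dagger=0$, we obtain

$$\begin{aligned}
&\tfrac{d}{dt}(J\nu)=0,\qquad \dot H=-K_pH-K_iI,\\
&NM_j\ddot q_j=-N\bar K_pNM_j(q_j-q_j^d)-N\bar K_dNM_j\dot q_j .
\end{aligned}\tag{8}$$

The map $\nu\mapsto(J\nu,H,NM_j\dot q_j)$ is injective. Indeed, if its value is zero, then $\mathrm v_B=0$ and $\Lambda M_j\dot q_j=0$, so $M_j\dot q_j=NM_j\dot q_j=0$. By dimension, it is an isomorphism onto $\mathbb R^{6k}\times\mathbb R^6\times\operatorname{im}N$.

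Hence (8) determines $\dot\nu$ as a smooth function of the state, independent of $f$. This function vanishes at $x=0$, which proves (2).

*2) Linearization.* Let $\zeta$ be local coordinates for the poses of the feet, equal to zero at $q^d$. Put
$$y=\big(I(q_j),\ NM_j(q_j-q_j^d)\big),$$
with $N$ and $M_j$ now evaluated at $q^d$. At $q^d$, the condition $J\nu=0$ gives $\dot y=(H,NM_j\dot q_j)$. So $(\zeta,y)$ is a chart.

Along planted motions $\zeta$ is constant, and $\ddot y$ is a smooth function of $(y,\dot y,\zeta)$. For $\zeta=0$, the linearization of (8) is
$$\ddot y+\operatorname{diag}(K_p,N\bar K_dN)\,\dot y+\operatorname{diag}(K_i,N\bar K_pN)\,y=0 .$$
Both matrices are symmetric and positive definite on $\mathbb R^6\times\operatorname{im}N$, so this system is exponentially stable.

The implicit function theorem gives a locally unique equilibrium $y^*(\zeta)$, smooth in $\zeta$. A strict quadratic Lyapunov function of the linear system, centered at $y^*(\zeta)$, gives the estimate uniformly for small $\zeta$. If $k=1$, the posture $q_j^d$ is compatible with every pose of the foot and is an equilibrium of (8). Thus $y^*=0$. ∎

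### B. Proof of Theorem 1

*1) Rank.* The hip joints generate all rotations about the hip center. Unit rotations about the knee axis and the two ankle axes give that point the velocities
$$s_1\ell e_3,\qquad \ell e_1+(s_1+s_2)\ell e_3,\qquad-\ell e_2 .$$
These are independent, so the legs are nonsingular. Zero kinetic energy forces the torso and feet, and hence all joints, to be at rest. Thus $M$ is positive definite.

With the feet at rest, unit translations of the torso along $e_1,e_2,e_3$ produce the linear momenta $2(m_1+m_2)e_1$, $2(m_1+m_2)e_2$ and $2m_1e_3$. The determinant of the map from torso velocity to $H$ is therefore a cubic in $\iota$ with leading coefficient $8m_1(m_1+m_2)^2$. Assumption 1 holds away from its roots.

*2) Minimum torque.* Without inequality constraints, the minimization is strictly convex and invariant under both mirror symmetries of the mechanism. Its solution is therefore symmetric and planar. Let each wrench have inward force $F'$ and moment $\chi$ about the ankle. Its vertical force is $\bar mg$.

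Only the torques about $e_2$ can be nonzero. Up to sign, at the ankle, knee and hip they are
$$\chi,\qquad \chi'=\chi+\ell\big(s_2(m_1+m_2)g-F'\big),\qquad\chi'+s_1\ell m_1g .$$
The sum of their squares is least when $\chi=0$ and $\chi'=-s_1\ell m_1g/2$, that is, when $F'=F$.

The line of this force meets the interior of the sole. The force can thus be split into positive multiples of itself acting at all the vertices. It is strictly feasible if $F<\mu\bar mg$.

*3) Free acceleration.* By (5), we need the response from rest, without gravity or torques, to an outward force $F$ and a downward force $\bar mg$ at each ankle. The response is symmetric and planar. The feet do not rotate, and the massless thighs and shanks transmit only axial forces. The hips have no horizontal acceleration and the thighs are horizontal, so the knees accelerate vertically.

Let the shank exert the force $F_s(-s_2,1)$ on the foot. Let $(a',a)$ be the outward and upward acceleration of the foot, and $a''$ the upward acceleration of the knee. Then
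$$m_3a'=F-s_2F_s,\qquad m_3a=F_s-\bar mg,\qquad m_2a''=-F_s,\qquad s_2a'=a-a'',$$
where the last equation keeps the length of the shank constant. Solving gives
$$a=\frac{s_2m_2F-(m_3+s_2^2m_2)\bar mg}{m_3\big(m_3+(1+s_2^2)m_2\big)},$$
and substituting $F$ yields (6).

Finally, $F/(\bar mg)<s_2+s_1/2$. Choose $s_1,s_2$ with $s_2+s_1/2<\mu$, and then $m_3$ so small that (6) is positive. Lemmas 1 and 2 complete the proof. ∎

### C. Proof of Theorem 2

All matrices are evaluated at $q^d$. We use the ordinary velocity of the base link, so that $J$ does not depend on the masses. The matrix $W$ is unaffected by this choice.

*1) A velocity that lifts the feet.* Let $\xi_0\in\mathbb R^{6k}$ be the upward unit translation of all feet. Since $f^d$ is not normal, there is a velocity $\xi_1$ of the feet within the plane of the floor such that $f^{d\top}\xi_1<0$. Adding a large multiple of $\xi_1$ to $\xi_0$ shows that the open set
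$$\Omega=\{\xi:\ f^{d\top}\xi<0,\ \ e_3^\top X_i\xi>0\text{ for all }i\}$$
is nonempty.

Let $J_c\nu$ be the velocity of the point of the base link that coincides with the center of mass of the robot. The legs are nonsingular, so $J$ maps $\ker J_c$ onto $\mathbb R^{6k}$.

Consider a joint with axis direction $b$ between links $l$ and $l'$. Their angular velocities always satisfy $\omega_l\times b=\omega_{l'}\times b$. This vector vanishes only on a proper subspace of $\ker J_c$, because $\ker J_c$ contains all rigid rotations about the center of mass. We can therefore choose $\nu_*\in\ker J_c$ such that $\xi=J\nu_*\in\Omega$ and $\omega_l^*\times b\ne0$ at every joint. In particular, every $\omega_l^*$ is nonzero. Put $d_l=\omega_l^*/|\omega_l^*|$.

*2) The masses.* In fixed units, define $M_*$ by
$$\nu^\top M_*\nu=m|J_c\nu|^2+\sum_l|\omega_l\times d_l|^2 .$$
Its kernel is spanned by $\nu_*$. Indeed, an element $\nu$ of the kernel has $\omega_l=c_l\omega_l^*$ for some scalars $c_l$. Taking the cross product with $b$ gives $c_l=c_{l'}$ at each joint, so all the $c_l$ are equal. After subtracting a multiple of $\nu_*$, no link rotates. The joints are revolute, so what remains is a translation, and it vanishes because $J_c\nu=0$.

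For $0<\epsilon\le1$, change the robot as follows:

- multiply all mass densities by $\epsilon$;
- spread the mass of link $l$ along $d_l$, keeping its center of mass, so as to add $(1-\epsilon)(1_3-d_ld_l^\top)$ to its rotational inertia;
- attach a point mass $(1-\epsilon)m$ to the base link at the center of mass of the robot.

The new mass matrix is $M_\epsilon=\epsilon M+(1-\epsilon)M_*$. The total mass and the center of mass are unchanged, and hence so is the set of loads. The matrix of $\nu\mapsto(J\nu,H)$ is affine in $\epsilon$ and has full row rank at $\epsilon=1$. Assumption 1 therefore holds for all but finitely many $\epsilon$.

*3) Instability.* Simultaneous diagonalization of $M$ and $M_*$ shows that $\epsilon M_\epsilon^{-1}\to\nu_*\nu_*^\top/(\nu_*^\top M\nu_*)$ as $\epsilon\to0$. For any loads $f_\epsilon\to f^d$, formula (5) gives
$$\epsilon a_i\ \to\ -\frac{(e_3^\top X_i\xi)(f^{d\top}\xi)}{\nu_*^\top M\nu_*}>0 .$$
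Lemma 2 thus applies for small $\epsilon$. Taking $f_\epsilon=f^d$ proves the first claim.

For the second, the static torque of the new robot is $\epsilon\gamma-J_{\rm leg}^\top f$, where $\gamma$ is the gravity torque of the original robot with its base held fixed. Projection onto a closed convex set is continuous, and $J_{\rm leg}^\top$ is injective. The loads $f_\epsilon$ selected by (4) therefore converge to $f^d$. ∎

### D. Proof of Lemma 3

Here $X_i$ denotes its value at $q^d$, and $O(\delta)$ denotes terms bounded by $C\delta$. For a set $S$ of vertices, let $P_S$ be the projector onto $\bigcap_{i\in S}\ker X_i$ that is orthogonal for the inner product defined by $A$. Put
$$c_S=|P_SA^{-1}f^0|_A^2 .$$
Note that $c_\emptyset>0$. Let $c_*$ be the least nonzero $c_S$, and set $L=3/\sqrt{c_*}$.

*1) Energy estimate.* Equations (1) and (2) give

$$\begin{aligned}
A\,dv&=(-f^0+O(\delta))\,dt+\sum_i(X_i^\top+O(\delta))\,dr_i,\\
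u_i^\pm&=(X_i+O(\delta))v^\pm,\qquad\dot z_i=e_3^\top u_i .
\end{aligned}\tag{9}$$

Define the measures
$$dR=\sum_i|dr_i|,\qquad dD=\sum_i(|X_iv^+|+|X_iv^-|)\,|dr_i| .$$
Multiply the first line of (9) by $\xi_0^\top$, where $X_i\xi_0=e_3$ for all $i$. By (C2), for small $\delta$,

$$R((t',t])\le C\big(t-t'+|v(t')|+|v(t)|\big). \tag{10}$$

The identity $d(\frac12v^\top Av)=\bar v^\top A\,dv$, together with (9), (C3) and $\dot U=f^{0\top}v+O(\delta)|v|$, gives

$$dE+\eta\,dD\le C\delta\,(|v^+|+|v^-|)(dt+dR). \tag{11}$$

Let $E_0>0$ and $E(t_0)\le E_0$. Consider a window $[t_0,t_1]$ of length at most $L\sqrt{E_0}$, and let $V<\infty$ be the supremum of $|v|$ on it. By (10) and (11),
$$cV^2\le\sup E\le E_0+C\delta V(\sqrt{E_0}+V).$$
For small $\delta$, it follows that $V$ and $R((t_0,t_1])$ are at most $C\sqrt{E_0}$. Hence, throughout the window,

$$E(t)+\eta D((t_0,t])\le(1+C\delta)E_0\le2E_0 . \tag{12}$$

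*2) A limit without dissipation.* We claim that there are $\theta\in(0,1)$ and $\delta>0$ such that

$$E(t_0)\le E_0\quad\Longrightarrow\quad E(t_0+L\sqrt{E_0})\le\theta E_0, \tag{13}$$

whenever the latter time is at most $T$.

Suppose not, and take a sequence of counterexamples with $\delta\to0$ and $\theta\to1$. Shift $t_0$ to zero. Divide time, velocities and impulses by $\sqrt{E_0}$, and heights by $E_0$. This preserves the form of (9). On $[0,L]$, both $v$ and $R$ are uniformly bounded, and (12) gives
$$E(L)\to1,\qquad\sup U\le1+o(1),\qquad D((0,L])\to0 .$$

To pass to the limit, we use time plus impulse as the parameter, as in graph completions [14] and in [15]. Put
$$\varsigma(t)=t+R((0,t]),\qquad t(s)=\min\{t:\varsigma(t)\ge s\}.$$
Let $\alpha(s)\ge0$ and $\rho_i(s)\in\mathcal K$ be the densities of $dt$ and $dr_i$ with respect to $d\varsigma$, evaluated at $t(s)$. They are bounded by one. Regard $z_i$ and $v$ as functions of $s$, interpolating $v$ linearly on the interval that corresponds to each jump. These functions are uniformly Lipschitz, and

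$$t'=\alpha,\qquad Av'=-\alpha f^0+\sum_iX_i^\top\rho_i+O(\delta),\qquad z_i'=\alpha\,e_3^\top X_iv+O(\delta). \tag{14}$$

By (C1) and convexity of the norm,

$$\int\sum_i\big(z_i+|X_iv|\big)\,e_3^\top\rho_i\,ds\le D((0,L]). \tag{15}$$

Extend $t,z_i,v$ as constants, with $\alpha=0$ and $\rho_i=0$, to a common bounded interval. Along a subsequence, $t,z_i,v$ converge uniformly and $\alpha,\rho_i$ converge weakly-$*$ in $L^\infty$. We keep the same symbols for the limits.

The limit satisfies (14) without error terms, and $\rho_i\in\mathcal K$ because $\mathcal K$ is closed and convex. The left side of (15) is zero, and $0\le U\le1$. At the final point, $t=L$ and $E=1$.

*3) The limit cannot exist.* Let $S(s)=\{i:\rho_i(s)\ne0\}$. By (15), for almost every $s$, each $i\in S(s)$ has $z_i=0$ and $X_iv=0$. A Lipschitz function has zero derivative almost everywhere on its zero set, so also $X_iv'=0$. Applying $P_SA^{-1}$ to the second equation of (14) gives
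$$v'=-\alpha P_SA^{-1}f^0 .$$

Thus $|v'|+|z_i'|\le C\alpha$, so $v$ and $z_i$ are Lipschitz functions of $t\in[0,L]$. The map $t(s)$ sends null sets, and the set $\{\alpha=0\}$, to null sets. For almost every $t$ we can therefore use the relations above at a point where $\alpha>0$. This gives

$$\dot U=f^{0\top}v,\qquad\ddot U=-c_S . \tag{16}$$

At such a point, if $c_S=0$ then $v'=0$, and hence

$$\alpha f^0=\sum_{i\in S}X_i^\top\rho_i . \tag{17}$$

We show that (17) forces $U=0$. Height is an affine function on each rigid sole, and this linear condition on the $z_i$ survives scaling and limits. So there is $\xi\in\mathbb R^{6k}$ with $X_i\xi=z_ie_3$ for all $i$. Multiplying (17) by $\xi^\top$ gives $\alpha U=\sum_{i\in S}z_i\,e_3^\top\rho_i=0$.

By (16), $U$ is concave. Being nonnegative, it is either positive on $(0,L)$ or identically zero.

- If $U>0$ on $(0,L)$, then $\ddot U\le-c_*$ almost everywhere. Hence $U(L/2)\ge c_*L^2/8=9/8$, which contradicts $U\le1$.
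- If $U\equiv0$, then all $z_i\equiv0$, so each foot moves within the plane of the floor. By (16), relation (17) holds almost everywhere. The center of pressure of $f^0$ is interior to each sole, so $S$ contains at least two vertices of each foot. A planar rigid velocity that vanishes at two points is zero. Hence $v\equiv0$, which contradicts $E(L)=1$.

This proves (13).

*4) Iteration.* If $E(0)=0$, then (12) and (13) give $E\le2E_0$ on $[0,T]$ for every $E_0>0$. So $E\equiv0$, and the lemma holds.

Otherwise, for $p=0,1,2,\dots$, put
$$E_p=\theta^pE(0),\qquad t_0=0,\qquad t_{p+1}=t_p+L\sqrt{E_p}.$$
By (13), $E(t_p)\le E_p$ whenever $t_p\le T$. Repeating (12) and (13) with the same value $E_p$ gives $E\le2E_p$ on all of $[t_p,T]$.

The times $t_p$ increase to $t_*=L\sqrt{E(0)}/(1-\sqrt\theta)$, which proves the first assertion. Each window contributes at most $CE_p$ to $\int|v|\,dt$, which proves the second. Finally, (10) gives $R((0,t])\le C\sqrt{E(0)}$ for $t\le t_*$, and integrating (1) proves the third. ∎
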